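\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Tmin}{T_{\min}}
\newcommand{\Tcyc}{T_{\mathrm{cyc}}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

\title{How Much Communication Time Does the Greedy Algorithm\\ Need to Beat One Half?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents on a network who maximize a monotone submodular objective by making greedy choices one after another. Every ordering of the agents guarantees half of the optimum. A uniformly random ordering guarantees more, but executing it can take quadratic communication time. We ask how much time is needed before some randomized ordering beats $1/2$. On every graph, $3/2$ times the duration of the fastest ordering is enough. This factor is exact: on the line with $n$ agents, a deadline permits a guarantee above $1/2$ if and only if it is at least $\floor{3(n-1)/2}$. A factor $3/2+\varepsilon$ gives a margin of $\Omega(1/\log^2(1/\varepsilon))$, independently of the graph and of $n$. On graphs with a Hamiltonian cycle, a factor $1+\varepsilon$ already gives a constant margin. We also give a distributed ordering that guarantees $0.51$ in linear time on every graph.
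\end{abstract}

\section{Introduction}

Sensor placement, task allocation and coverage problems are often posed as the maximization of a submodular objective by a team of agents. A standard method is the sequential greedy algorithm. The agents are put in order, and each one commits to the action that adds the most to the choices already made. For every ordering, the outcome is worth at least half of the optimum \cite{FNW}.

On a network, the record of past choices has to travel from each agent to the next. Konda, Grimsman and Marden \cite{KGM} showed that this makes the ordering important. With $n$ agents, the best ordering takes at most $2n-4$ steps, while a poor one can take $\floor{n^2/2}-1$. Their performance guarantee is $1/2$ throughout, and they leave the relation between orderings, time and performance to future work.

Randomizing the ordering does improve the guarantee. Korula, Mirrokni and Zadimoghaddam \cite{KMZ} proved that a uniformly random ordering achieves $0.5052$ for submodular welfare, and Buchbinder, Feldman, Filmus and Garg \cite{BFFG} proved $0.5096$ in the generality considered here. On a line, however, a uniformly random ordering takes $(n^2-1)/3$ steps on average, about two thirds of the time of the worst ordering. This raises two questions.
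\begin{enumerate}
\item What is the shortest deadline under which a randomized ordering beats $1/2$?
\item Can the guarantee of \cite{BFFG} be obtained in linear time?
\end{enumerate}
For the first question, we prove that $3/2$ times the duration of the fastest ordering suffices on every graph, and that on the line not one step of this can be saved. The length of a closed tour of the network also suffices. For the second question, we let every agent pick at random one of a constant number of traversals of the network, and we prove a guarantee of $0.51$.

Rezazadeh and Kia \cite{RK} observe on examples that the ordering affects the greedy outcome, and that a good ordering may be long on the graph. Vendrell and Kia \cite{VK} study its effect when links are unreliable. Kesselheim, Kleinberg and Niazadeh \cite{KKN} ask which non-uniform orders can replace the uniform one in secretary problems. We know of no earlier result on beating $1/2$ with orderings of bounded length. Our analysis of repeated traversals adapts the argument of \cite{BFFG}, and it uses a sampling estimate of the kind found in \cite{KMM,FHK}. The main new step is to show that it is enough to randomize the end of the ordering thoroughly and the rest of it only slightly.

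Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:compare} compares them with other methods, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{Model}
\label{sec:model}

The set $I$ of $n\ge3$ agents is the vertex set of a connected, undirected graph $G$ with distance $d$. An \emph{instance} has a finite set $E$ of resources and a monotone submodular function $f:2^E\to\mathbb{R}_{\ge0}$ with $f(\emptyset)=0$. Each agent $i$ has a family of actions $\mathcal{A}_i\subseteq 2^E$ that contains $\emptyset$. We write $f(C\mid S)=f(C\cup S)-f(S)$ and
\[
\OPT=\max\Big\{f\Big(\bigcup_{i\in I}a_i\Big): a_i\in\mathcal{A}_i\Big\}.
\]

An \emph{ordering} is a list $\pi=(v_1,\dots,v_n)$ of the agents. In its turn, agent $i$ picks $a_i\in\mathcal{A}_i$ to maximize $f(a_i\mid S)$, where $S$ is the union of the earlier actions. The rule for breaking ties is part of the instance. It may depend in any way on the sequence of earlier agents and their actions, but not on the part of the ordering still to come. Let $A_\pi$ be the union of all chosen actions. As in \cite{KGM}, the communication time is
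\[
T(G,\pi)=\sum_{j=1}^{n-1}d(v_j,v_{j+1}).
\]
If one message walks through $G$ and each agent acts during one of its visits, then $T(G,\pi)$ is at most the number of steps of the walk. The least possible time $\Tmin(G)$ is the number of steps of a shortest spanning walk. Let $\Tcyc(G)$ be the number of steps of a shortest \emph{closed} spanning walk. Then
\begin{equation}\label{eq:cyc}
\Tcyc(G)\le\min\{2n-2,\ \Tmin(G)+\mathrm{diam}(G)\}.
\end{equation}

The designer knows $G$ and a deadline $B\ge\Tmin(G)$, but not the instance. The best available guarantee is
\begin{equation}\label{eq:alpha}
\alpha(G,B)=\sup_{\mu}\ \inf_{\text{instances}}\ \frac{\E_{\pi\sim\mu}f(A_\pi)}{\OPT},
\end{equation}
where $\mu$ ranges over distributions on orderings with $T(G,\pi)\le B$, and the instances have $\OPT>0$. We always have $\alpha(G,B)\ge1/2$. The quantity of interest is
\[
T_{1/2}(G)=\min\{B:\alpha(G,B)>1/2\}.
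\]
The deadline must be met in every realization. A bound on the expected time would make the question trivial, since one could use the uniform ordering with a tiny probability.

\section{Main Results on Beating One Half}
\label{sec:main}

\subsection{Motivating Example}
\label{sec:example}

Let $f(S)$ be the total weight of $S$. There are four resources $u,v,x,y$ of weight $1$ and two resources $e,e'$ of a small weight $\eta>0$. Three agents have the following nonempty actions, and all other agents have only $\emptyset$:
\[
i_L:\ \{u\},\ \{x,e\};\qquad
i_M:\ \{x,y\},\ \{u,e\},\ \{v,e'\};\qquad
i_R:\ \{v\},\ \{x,e'\}.
\]
Taking the first action of each agent shows that $\OPT\ge4$.

Suppose that they act in the order $i_L,i_M,i_R$. Agent $i_L$ takes $\{x,e\}$. The three actions of $i_M$ then add $1$, $1$ and $1+\eta$, so $i_M$ takes $\{v,e'\}$. Agent $i_R$ can add nothing, and the outcome is worth $2+2\eta$. By symmetry, the order $i_R,i_M,i_L$ gives the same value. Hence, however ties are broken,
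\begin{equation}\label{eq:example}
f(A_\pi)\le\frac{1+\eta}{2}\,\OPT
\quad\text{whenever $i_M$ acts between $i_L$ and $i_R$.}
\end{equation}
In particular, nothing is gained by traversing a line in a random direction. If $i_L$ and $i_R$ sit at the two ends and $i_M$ at the center, then the message must travel one and a half lengths of the line to escape Eq.~\eqref{eq:example}.

\subsection{Threshold Characterization}

Our main theorem shows that the detour required by this example is enough for every instance and every graph.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that for every graph $G$, with $\ell=\Tmin(G)$, and every integer $s\ge0$,
\begin{equation}\label{eq:main}
\alpha\big(G,\floor{3\ell/2}+s\big)\ \ge\ \frac12+\frac{c}{\log^2\big(2+\ell/(s+1)\big)}.
\end{equation}
If $G$ is the line on $n$ vertices, then $\alpha(G,B)=1/2$ whenever $\ell\le B<\floor{3\ell/2}$. Therefore
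\[
T_{1/2}(\text{line})=\floor{3(n-1)/2}
\qquad\text{and}\qquad
\max_G\ \frac{T_{1/2}(G)}{\Tmin(G)}=\frac32 .
\]
\end{thm}
\begin{proof}
Eq.~\eqref{eq:main} is proved in Appendix~\ref{app:line}. On the line we have $\ell=n-1$. Put $i_L,i_M,i_R$ at positions $0,\floor{\ell/2},\ell$. If $i_M$ is the first or the last of the three to act, the triangle inequality gives $T(G,\pi)\ge\ell+\floor{\ell/2}$. So every faster ordering satisfies Eq.~\eqref{eq:example}, and we let $\eta\to0$. Lines with odd $n$ attain the ratio $3/2$.
\end{proof}

The transition on the line is abrupt. One step below the threshold, a single weighted coverage instance defeats all admissible orderings, so even knowing the instance would not help the designer. At the threshold, a distribution chosen without that knowledge achieves $1/2+\Omega(1/\log^2n)$. With $\varepsilon\ell$ further steps, the margin is $\Omega(1/\log^2(1/\varepsilon))$ for all $n$.

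The proof rests on the following observation. Suppose that the last block of agents is ordered so that it beats $1/2$ on its own. If the whole run still achieves only about half of the optimum, then \emph{every} joint action of that block must already be almost worthless when its turn comes. This includes the actions it would have chosen in other orderings, so different runs constrain one another. We let each block be last with some probability and show that the resulting constraints are inconsistent. Blocks near the center of the walk have the least time to spare, so they must be short. This is the source of the logarithm.

\subsection{Distributed Orderings with Explicit Guarantees}

Algorithm~\ref{alg:sweep} supplies the ordering of the last block. It can also be run on the whole network.

\begin{algorithm}[ht]
\caption{Greedy with $k$ Sweeps}\label{alg:sweep}
\begin{algorithmic}
\State each agent independently draws a uniform color in $\{1,\dots,k\}$
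\For{$t=1,\dots,k$}
\State the message follows a spanning walk that does not depend on the colors
\State each agent of color $t$ makes its greedy choice when this walk first reaches it
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:sweep}
For any choice of the walks, Algorithm~\ref{alg:sweep} has expected value at least $0.504\,\OPT$ when $k=10$, and at least $0.51\,\OPT$ when $k=66$. In particular, $\alpha(G,66\,\Tmin(G))\ge0.51$ for every graph $G$.
\end{prop}
\begin{proof}
The guarantees are proved in Appendix~\ref{app:sweep}. For the time bound, go back and forth along a shortest spanning walk.
\end{proof}

Algorithm~\ref{alg:sweep} needs no knowledge of the graph or of $n$. The agents can repeat the depth-first traversal of \cite{KGM} $k$ times, which takes at most $k(2n-2)$ steps. The message carries the chosen actions and the counter $t$.

\subsection{Graphs with Short Closed Walks}

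The line is costly because its two ends are far apart. When a spanning walk can be closed cheaply, much less extra time is needed.

\begin{thm}\label{thm:ring}
There is an absolute constant $c'>0$ such that for every graph $G$, with $\tau=\Tcyc(G)$, and every integer $s\ge0$,
\begin{equation}\label{eq:ring}
\alpha(G,\tau-1+s)\ \ge\ \frac12+c'\min\Big\{1,\frac{s+1}{\tau}\Big\}^4 .
\end{equation}
If $G$ is the cycle on $n$ vertices, then also $\alpha(G,n-1+s)\le\frac12+\frac{s+1}{n}$.
\end{thm}
\begin{proof}
Eq.~\eqref{eq:ring} is proved in Appendix~\ref{app:ring}. On the cycle, an ordering of time at most $n-1+s$ has at most $s$ consecutive pairs that are not adjacent. So all but at most $2s+2$ vertices act between their two neighbors. For any distribution on such orderings, some vertex fails to do so with probability at most $(2s+2)/n$. Put $i_M$ there, put $i_L$ and $i_R$ at its neighbors, and let $\eta\to0$ in Eq.~\eqref{eq:example}.
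\end{proof}

Together with Eq.~\eqref{eq:cyc}, the two theorems give
\[
T_{1/2}(G)\le\min\big\{\floor{3\Tmin(G)/2},\ \Tmin(G)+\mathrm{diam}(G)-1,\ 2n-3\big\}.
\]
If $G$ has a Hamiltonian cycle, then $T_{1/2}(G)=\Tmin(G)=n-1$. A margin independent of $n$ is then available in time $(1+\varepsilon)n$, and the cycle shows that $n+o(n)$ is not always enough. On an arbitrary graph, such a margin is available in time $(2+\varepsilon)n$. The coefficient $2$ cannot be lowered, since every ordering of a star takes at least $2n-4$ steps \cite{KGM}.

\section{Comparison with Other Algorithms}
\label{sec:compare}

The table lists guarantees for the sequential greedy algorithm on a line of length $\ell=n-1$.
\begin{center}
\begin{tabular}{lll}
\hline
Ordering & Time & Guarantee\\
\hline
Fastest \cite{KGM} & $\ell$ & $1/2$\\
Uniformly random \cite{BFFG} & $(n^2-1)/3$ on average & $0.5096$\\
Any distribution (Theorem~\ref{thm:main}) & less than $\floor{3\ell/2}$ & exactly $1/2$\\
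Theorem~\ref{thm:main} & $\floor{3\ell/2}$ & $1/2+\Omega(1/\log^2n)$\\
Theorem~\ref{thm:main} & $(3/2+\varepsilon)\ell$ & $1/2+\Omega(1/\log^2(1/\varepsilon))$\\
Proposition~\ref{prop:sweep} & $66\ell$ & $0.51$\\
\hline
\end{tabular}
\end{center}
For the subclass of second-order supermodular welfare functions, Bei, Tang and Wu \cite{BTW} recently obtained $0.5119$, again with the uniform ordering. The constants $c$ and $c'$ produced by our proofs are very small. Theorems~\ref{thm:main} and~\ref{thm:ring} locate the point at which improvement becomes possible, while Proposition~\ref{prop:sweep} is the result to use for a numerical guarantee.

All of our statements, including the impossibility result, concern the unmodified greedy rule. Each agent optimizes once, commits irrevocably, and reveals only the action it chose. Methods that exchange fractional or provisional solutions can approach $1-1/e$. Examples are distributed continuous greedy algorithms \cite{Robey,RK} and multi-pass streaming algorithms \cite{FLNSZ}. In the other direction, \cite{GS,XGT} let agents decide without hearing from all of their predecessors, at the price of weaker guarantees.

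\section{Conclusion}
\label{sec:conc}

We determined the worst-case price, in communication time, of beating $1/2$ by reordering the greedy algorithm. It is a factor of exactly $3/2$, and the line attains it. The price vanishes on graphs with a Hamiltonian cycle, and a guarantee of $0.51$ is available in linear time on every graph. We do not know whether the margin on the line tends to zero at the threshold or jumps to a constant. The exact value of $T_{1/2}$ for general trees is also open.

\appendix
\section*{Appendix}

\section{Basic Inequalities}

Fix optimal actions $o_i$. For a set $X$ of agents, let $O_X=\bigcup_{i\in X}o_i$ and $O_{-X}=O_{I\setminus X}$. A \emph{choice for $X$} is a set $C=\bigcup_{i\in X}c_i$ with specified actions $c_i\in\mathcal{A}_i$. Let $\rho(X\mid S)$ be the maximum of $f(C\mid S)$ over all choices for $X$.

In a greedy run, let $A$ be the final set, let $g(X)$ be the sum of the marginal gains of the agents in $X$, and let $\Delta=2f(A)-\OPT$. Submodularity and the greedy rule give
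\begin{equation}\label{eq:greedy}
\rho(X\mid S)\le g(X)
\quad\text{if $S$ contains every action chosen before the last agent of $X$ acts.}
\end{equation}
Applying this to $I\setminus X$ with $S=A$, we obtain for every $X$
\begin{equation}\label{eq:slack}
f(A\cup O_{-X})\le 2f(A)-g(X)=\OPT+\Delta-g(X).
\end{equation}
The case $X=\emptyset$ shows that $\Delta\ge0$.

The proofs below use one outside result \cite[Lemma 2.2]{FMV}. If $\varphi$ is submodular on the subsets of $X$, and a random set $Y\subseteq X$ contains each element with probability $p$, then
\begin{equation}\label{eq:fmv}
\E\varphi(Y)\ge(1-p)\varphi(\emptyset)+p\,\varphi(X).
\end{equation}

We also need a sampling estimate. Suppose that, after a fixed history, a set $X$ of agents who have not yet acted is scanned in a fixed order, and each acts independently with probability $q$. Let $Q$ be the set of those who act, and let $S^+$ be the union of all actions at the end of the scan. The union $S^i$ at the moment the scan reaches $i$ is independent of the event $i\in Q$, and $S^i\subseteq S^+$. Hence
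\begin{equation}\label{eq:scan}
\E g(Q)\ge q\sum_{i\in X}\E f(o_i\mid S^i)\ge q\,\E f(O_X\mid S^+).
\end{equation}

\section{Proof of Proposition~\ref{prop:sweep}}
\label{app:sweep}

We use only that each color is served in an order fixed in advance. Scale $f$ so that $\OPT=1$. Let $S_t$ be the union of the actions after $t$ sweeps, let $F_t=\E f(S_t)$, and put $D(m,k)=\frac{m(m+1)}{k(k+1)}$. We first show that
\begin{equation}\label{eq:prefix}
2F_t\ge1-D(k-t,k)\qquad(0\le t\le k).
\end{equation}
Condition on the first $t-1$ color classes, and let $U$ be the set of remaining agents. Each of them has color $t$ independently with probability $q=1/(k-t+1)$. By Eq.~\eqref{eq:greedy}, $1\le f(S_t)+f(O_U\mid S_t)+f(S_{t-1})$. So Eq.~\eqref{eq:scan} gives $F_t-F_{t-1}\ge q(1-F_t-F_{t-1})$, which rearranges to
\[
1-2F_t\le\frac{k-t}{k-t+2}\,(1-2F_{t-1}).
\]
Eq.~\eqref{eq:prefix} follows by induction from $F_0=0$.

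Now fix integers $1\le z\le a\le k/2$ and let $p=z/(k-a)$. Let $Q$, $Q'$ and $Z$ be the sets of agents with the first $a$, the last $a$ and the last $z$ colors, respectively. Put $R=\E\rho(Q'\mid S_{k-a})$. Given the first $k-a$ color classes, the rest of the run is Algorithm~\ref{alg:sweep} with $a$ colors on the objective $f(\cdot\mid S_{k-a})$. Applying Eq.~\eqref{eq:prefix} to it gives
\begin{equation}\label{eq:resid}
F_{k-z}\ge F_{k-a}+\tfrac12\big(1-D(z,a)\big)R.
\end{equation}

The next step follows \cite[Lemmas 3.5 and 3.6]{BFFG}. Let $C=\bigcup_{i\notin Q}c_i$ be a choice for $I\setminus Q$ that maximizes $f(C\cup O_{-Q})$, selected as a function of $Q$ alone. The set $S_{k-a}$ is a choice for $I\setminus Q'$, and $f(S_{k-a}\cup O_{-Q'})\ge1-\rho(Q'\mid S_{k-a})$. Since $Q$ and $Q'$ have the same distribution, $\E f(C\cup O_{-Q})\ge1-R$.

Let $H=S_a\cup O_{-Q}$ and $C_Z=\bigcup_{i\in Z}c_i$. By Eq.~\eqref{eq:greedy}, $f(H)\ge1-f(S_a)$. Given the first $a$ color classes, $H$ and $C$ are fixed, and each agent outside $Q$ lies in $Z$ with probability $p$. So Eq.~\eqref{eq:fmv} gives
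\[
\E f(H\cup C_Z)\ge(1-p)(1-F_a)+p(1-R).
\]
On the other hand, Eqs.~\eqref{eq:greedy} and \eqref{eq:slack} give
\[
f(H\cup C_Z)\le f(A\cup O_{-Q})+f(C_Z\mid A)\le 3f(A)-f(S_a)-f(S_{k-z}).
\]
Thus $3F_k\ge1+pF_a+F_{k-z}-pR$. If $2p+D(z,a)\le1$, then Eq.~\eqref{eq:resid} eliminates $R$ and leaves
\[
3F_k\ge1+pF_a+F_{k-a}.
\]

For $(k,a,z)=(10,4,2)$ we have $p=1/3$ and $2p+D(z,a)=29/30$. Eq.~\eqref{eq:prefix} gives $F_4\ge34/110$ and $F_6\ge45/110$, so $F_{10}\ge499/990>0.504$.

For $(k,a,z)=(66,27,14)$ we have $p=14/39$ and $2p+D(z,a)=233/234$. Eq.~\eqref{eq:prefix} gives $F_{27}\ge1431/4422$ and $F_{39}\ge1833/4422$, so $F_{66}>0.5102$. \qed

\section{Combining Orderings}

Call a random ordering of a set of agents \emph{$M$-good} if $\OPT\le M\,\E\Delta$ for every instance on that set. Equivalently, its guarantee is at least $\frac12+\frac1{2M}$. By Proposition~\ref{prop:sweep}, ten sweeps are $125$-good.

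We will use the following mixing principle. Suppose that random orderings $\pi_j$, with $\delta_j=\E\Delta(\pi_j)$, satisfy $\OPT\le\sum_jw_j\delta_j$ on every instance, where the weights $w_j>0$ do not depend on the instance. Then choosing $\pi_j$ with probability proportional to $w_j$ is $(\sum_jw_j)$-good. Throughout, $\delta$ with an index or a prime denotes $\E\Delta$ for the ordering $\pi$ with the same index or prime.

\begin{lem}\label{lem:last}
Let $\pi$ be a random ordering of $I\setminus Z$ followed by an independent $M$-good ordering of $Z$. Let $S$ be the union of the actions chosen before $Z$. Then $\E\rho(Z\mid S)\le M\delta$.
\end{lem}
\begin{proof}
Condition on the run before $Z$, and write $\rho=\rho(Z\mid S)$. By Eq.~\eqref{eq:greedy}, $\OPT\le2f(S)+\rho$. The rest of the run is a greedy run on an instance with objective $f(\cdot\mid S)$ and optimum $\rho$. So the conditional expectation of $2f(A)$ is at least $2f(S)+\rho+\rho/M\ge\OPT+\rho/M$.
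\end{proof}

\begin{lem}\label{lem:merge}
Let $I$ be the disjoint union of $X$ and $Y$. Let $\lambda_X,\lambda_Y$ be any fixed orderings of these sets, and let $\sigma_X,\sigma_Y$ be $M_X$-good and $M_Y$-good orderings of them. Then some mixture of the concatenations $\pi_1=(\lambda_X,\sigma_Y)$ and $\pi_2=(\lambda_Y,\sigma_X)$ is $(1+2M_X+4M_Y)$-good.
\end{lem}
\begin{proof}
Let $S_X$ be the outcome of $\lambda_X$ in $\pi_1$, and let $S_Y$ be the outcome of $\lambda_Y$ in $\pi_2$. Both are deterministic. Since $S_Y$ is a choice for $Y$,
\[
\OPT\le f(S_X\cup S_Y)+\rho(Y\mid S_X)+\rho(X\mid S_Y)
\le f(S_X)+2\rho(Y\mid S_X)+\rho(X\mid S_Y).
\]
Monotonicity gives $f(S_X)\le(\OPT+\delta_1)/2$. With Lemma~\ref{lem:last}, we get $\OPT\le(1+4M_Y)\delta_1+2M_X\delta_2$.
\end{proof}

Lemma~\ref{lem:merge} loses a constant factor each time it is applied. The errors in the next lemma add up instead, which lets us handle many blocks. For a set $X$ of agents, put $u_X=\OPT-f(O_{-X})\ge0$.

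\begin{lem}\label{lem:probe}
Let $P,X,Z$ be disjoint sets of agents and let $0<q\le1$. Let $\pi$ serve, in turn,
\begin{enumerate}
\item the set $P$ in a fixed order, with outcome $S$;
\item a set $Q$ containing each agent of $X$ independently with probability $q$, in a fixed order;
\item all remaining agents outside $Z$, in any order;
\item the set $Z$, in an independent $M$-good ordering.
\end{enumerate}
If $C$ is a union of $r$ fixed choices for $Z$, then
\[
f(C\mid S\cup O_{-X})\le q\,u_X+(1+rM)\,\delta/q .
\]
\end{lem}
\begin{proof}
Put $u(V)=\OPT-f(V\cup O_{-X})$ for $V\subseteq E$, and let $b=\max\{u(S),0\}$. Then $b\le u_X$ and $b\le f(O_X\mid S)$. Let $S^+$ be the union of the actions after step 2. By monotonicity, $f(O_X\mid S^+)\ge f(O_X\mid S)-g(Q)\ge b-g(Q)$. So Eq.~\eqref{eq:scan} gives $\E g(Q)\ge qb/(1+q)$.

By Eq.~\eqref{eq:slack} and submodularity,
\[
f(S\cup C\cup O_{-Q})\le f(A\cup O_{-Q})+f(C\mid A)\le\OPT+\Delta-g(Q)+r\rho(Z\mid A).
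\]
Lemma~\ref{lem:last} and submodularity give $\E\rho(Z\mid A)\le M\delta$. Next apply Eq.~\eqref{eq:fmv} to $\varphi(Y)=f(S\cup C\cup O_{-X}\cup O_Y)$ with $Y=X\setminus Q$. Since $\varphi(X)\ge\OPT$, this gives
\[
\E f(S\cup C\cup O_{-Q})\ge\OPT-q\,u(S\cup C).
\]
Combining these bounds, $u(S\cup C)\ge b/(1+q)-(1+rM)\delta/q$. The lemma follows because $f(C\mid S\cup O_{-X})=u(S)-u(S\cup C)$ and $u(S)-b/(1+q)\le qb\le q\,u_X$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:line}

\begin{lem}\label{lem:half}
Let agents occupy the positions $0,\dots,m$ of a line, and let $s\ge0$ be an integer. They have an $M$-good ordering with $M=O\big(\log^2(2+m/(s+1))\big)$, every realization of which can be served by a walk that starts at $0$ and has at most $2m+s$ steps.
\end{lem}
\begin{proof}
The ordering of a single agent is $1$-good, so assume that $m\ge1$.

\emph{Blocks.} Cut the positions, from left to right, into intervals $Z_1,\dots,Z_K$, where the block that starts at $x$ ends at $\min\{m,x+\floor{(x+s)/10}\}$. Consecutive starting points $x<x'$ satisfy
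\begin{equation}\label{eq:growth}
x'+s+1\ge1.1\,(x+s+1),
\end{equation}
so $K=O(\log(2+m/(s+1)))$. Let $Z_1,\dots,Z_J$ be the blocks contained in $[0,m/10]$, where possibly $J=0$. Let $Y$ be their union, and let $X$ be the nonempty set of remaining agents. If $Z_{J+2}$ exists, it starts beyond $m/10$, and Eq.~\eqref{eq:growth} gives $1.1^{K-J-2}\le10$. Hence $X$ consists of at most $26$ blocks.

\emph{Route $j$} walks from $0$ to $m$, returns to the right end of $Z_j$, and then crosses $Z_j$ ten times in alternating directions. If $Z_j=[x,x+w]$, then $10w\le x+s$, so the length of the route is
\[
m+(m-x-w)+10w\le2m+s.
\]
Let $\sigma_j$ be the $125$-good ordering of $Z_j$ given by these ten sweeps.

\emph{The far blocks.} For $j=K-1,\dots,J+1$ in turn, apply Lemma~\ref{lem:merge} to the sets $Z_{j+1}\cup\dots\cup Z_K$ and $Z_j$, with both fixed orderings running from left to right. Each application changes the constant from $M$ to $2M+501$, and there are at most $25$ of them. We obtain an $M_X$-good ordering $\sigma_X$ of $X$, with $M_X$ bounded by an absolute constant. By induction, each realization of $\sigma_X$ serves $X$ from left to right, except that one block $Z_j$ is postponed to the end and served by $\sigma_j$.

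Let $\pi'$ serve $Y$ from left to right and then serve $X$ by $\sigma_X$. Each realization of $\pi'$ fits one of the routes. If $J=0$, then $\pi'$ proves the lemma, so assume that $J\ge1$.

\emph{The near blocks.} For $j\le J$, let $C_j$ be the union of the actions that $Z_j$ chooses in $\pi'$. These sets are deterministic. Put $S_Y=C_1\cup\dots\cup C_J$ and $q=1/(2J)$.

For $j\le J$, define an ordering $\pi_j$ along route $j$. On the way out, serve $Z_1,\dots,Z_{j-1}$, and then serve each agent of $X$ independently with probability $q$. On the way back, serve the rest of $X$ and $Z_J,\dots,Z_{j+1}$. Finish with $\sigma_j$. The first $j-1$ blocks act exactly as in $\pi'$, so Lemma~\ref{lem:probe} with $r=1$ gives
\[
f(C_j\mid C_1\cup\dots\cup C_{j-1}\cup O_Y)\le\frac{u_X}{2J}+252J\,\delta_j .
\]
The left-hand sides sum to $f(S_Y\mid O_Y)$. Moreover, $u_X\le f(S_Y\mid O_Y)+\rho(X\mid S_Y)$, and $\rho(X\mid S_Y)\le M_X\delta'$ by Lemma~\ref{lem:last}. Therefore
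\begin{equation}\label{eq:uX}
u_X\le504J\sum_{j=1}^J\delta_j+2M_X\delta'.
\end{equation}

Finally, let $\pi''$ serve $Y$ in ten sweeps and then serve $X$ from left to right. This takes at most $10(m/10)+m=2m$ steps. Since the ten sweeps are $125$-good on $Y$,
\[
\OPT+\delta''\ge\tfrac{126}{125}f(O_Y)=\tfrac{126}{125}(\OPT-u_X).
\]
Thus $\OPT\le125\delta''+126u_X$. Substituting Eq.~\eqref{eq:uX} bounds $\OPT$ by a combination of $\delta',\delta'',\delta_1,\dots,\delta_J$ with total weight $O(J^2)$. The mixing principle completes the proof.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:main}]
Lay out a spanning walk with $\ell$ steps as a line with positions $0,\dots,\ell$. Place each agent at its first occurrence. Fill the other positions with dummy agents, whose only action is $\emptyset$ and whom the tie-breaking rule ignores. The dummies change no values, and a walk on this line is a walk of the same length in $G$. So it suffices to treat the line.

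Split the positions into $\{0,\dots,\ceil{\ell/2}-1\}$ and $\{\ceil{\ell/2},\dots,\ell\}$. Each part spans some number $m\le\floor{\ell/2}$ of edges. For each part, let $\lambda$ run from its outer end to its inner end. Let $\sigma$ be the ordering of Lemma~\ref{lem:half}, with the inner end playing the role of position $0$. Lemma~\ref{lem:merge} yields an $O(\log^2(2+\ell/(s+1)))$-good ordering of the whole line.

Each realization serves one part during the $\ell-m$ steps that lead to the inner end of the other part, where $m$ is the span of the latter. It then uses at most $2m+s$ more steps. The total is at most $\ell+m+s\le\floor{3\ell/2}+s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ring}}
\label{app:ring}

It remains to prove Eq.~\eqref{eq:ring}. Lay out a closed spanning walk as a cycle with $\tau$ positions, adding dummy agents as above. Let $w=\floor{s/12}$. Cut the cycle into arcs $Z_1,\dots,Z_K$ of at most $w+1$ positions each, indexed clockwise modulo $K$, where
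\[
K=\ceil{\tau/(w+1)}\le\ceil{12\tau/(s+1)}.
\]
We construct a $1000K^4$-good ordering, which is enough. If $K=1$, ten sweeps take at most $s$ steps and we are done. So let $K\ge2$ and $q=1/(2K)$.

Let $\pi_t$ serve $Z_{t+1},\dots,Z_{t-1}$ clockwise and then serve $Z_t$ in ten sweeps. For $j\ne t$, let $\pi_{t,j}$ differ from $\pi_t$ only inside $Z_j$. There the message first serves each agent independently with probability $q$, then goes back to the start of $Z_j$ and serves the others. All of these orderings take at most $\tau-1+2w+10w\le\tau-1+s$ steps.

For $t\ne i$, the actions of $Z_i$ under $\pi_t$ are deterministic. Let $C_i$ be the union of these actions over all $t\ne i$. It is a union of $K-1$ choices for $Z_i$. Write $u_j=u_{Z_j}$. We claim that
\begin{equation}\label{eq:uj}
u_j\le500K^2\sum_{t\ne j}\delta_{t,j}+250\,\delta_j .
\end{equation}
By relabeling the arcs cyclically, we may take $j=K$. For $t<K$, the actions chosen before $Z_K$ in $\pi_{t,K}$ agree with those in $\pi_t$, so they lie in $C_{t+1}\cup\dots\cup C_{K-1}$. Submodularity and Lemma~\ref{lem:probe}, with $X=Z_K$, $Z=Z_t$ and $r=K-1$, give
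\[
f(C_t\mid C_{t+1}\cup\dots\cup C_{K-1}\cup O_{-Z_K})\le\frac{u_K}{2K}+250K^2\delta_{t,K}.
\]
The left-hand sides sum to $f(C\mid O_{-Z_K})$, where $C=C_1\cup\dots\cup C_{K-1}$. The set $C$ contains every action chosen before $Z_K$ in $\pi_K$, so $\rho(Z_K\mid C)\le125\delta_K$ by Lemma~\ref{lem:last}. Hence
\[
u_K\le f(C\mid O_{-Z_K})+\rho(Z_K\mid C)\le\frac{u_K}{2}+250K^2\sum_{t<K}\delta_{t,K}+125\,\delta_K,
\]
which proves Eq.~\eqref{eq:uj}.

Under $\pi_{j-1}$ the arc $Z_j$ acts first, so Eq.~\eqref{eq:greedy} gives $f(O_{Z_j})\le2g(Z_j)$. In the same run, Eq.~\eqref{eq:slack} gives $g(Z_j)\le u_j+\Delta$. Taking expectations and summing over $j$,
\[
\OPT\le\sum_jf(O_{Z_j})\le2\sum_j(u_j+\delta_{j-1})
\le1000K^2\sum_j\sum_{t\ne j}\delta_{t,j}+502\sum_j\delta_j .
\]
The total weight is $1000K^3(K-1)+502K\le1000K^4$, and the mixing principle gives the required ordering. \qed

\end{document}
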